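\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\hf}{\tfrac12}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Heights and positions of the modes of a convolution]{Convolution of a log-concave distribution and a $k$-modal distribution: heights and positions of the modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note determines which finite sequences of positive numbers are, up to a common factor, the heights of the successive peaks and valleys of the convolution of a discrete log-concave distribution and a discrete distribution with at most $k\geq2$ modes. For $k=2$ and at least two peaks, the only condition is that the inner peaks add up to less than the valleys. On the real line, we characterize up to a change of variable the smooth functions that are convolutions of a positive log-concave density and a continuous, at most $k$-modal density. Finally, we construct one smooth symmetric log-concave density whose convolutions with smooth bimodal densities have every nonempty compact subset of $(-1,1)$ as a set of modes. In all three results, symmetric data can be realized with symmetric factors.
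\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Log-concavity is one of the most widely used shape conditions in probability and statistics, in large part because it behaves well under convolution (see \cite{DJD88} and \cite{SW14} for general accounts). By a theorem of Ibragimov \cite{Ibr56}, and its discrete version due to Keilson and Gerber \cite{KG71}, convolution with a log-concave distribution preserves unimodality.

Outside this setting, modes can multiply. Sato \cite{Sat93} found unimodal distributions whose convolution squares have any number of modes, or infinitely many. Polyanskiy and Wu \cite[Section 5.5]{PW20} observed that a sum of two translates of a log-concave density can have a flat piece. Arnal \cite{Arn21} proved that for every $n\geq1$, the convolution of a symmetric log-concave distribution and a symmetric bimodal distribution can have exactly $n$ modes in the discrete case, and at least $n$ modes in the smooth case, for which he also sketched how to obtain exactly $n$. We strengthen his theorems by finding exactly which heights the modes and the valleys between them can have, and we do so for $k$-modal as well as bimodal distributions.

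A \textit{profile} is a sequence $\pi=(a_1,b_1,a_2,\ldots,b_{n-1},a_n)$ of positive numbers, with $n\geq1$ and $a_i>b_i<a_{i+1}$. The $a_i$ stand for the heights of the modes and the $b_i$ for the heights of the valleys. For $1\leq i<j\leq n-1$, we call the block of indices $\{i+1,\ldots,j\}$ \textit{heavy} if
$$a_{i+1}+\cdots+a_j\geq b_i+b_{i+1}+\cdots+b_j.$$
The profile is \textit{$k$-light} if it does not have $k-1$ pairwise disjoint heavy blocks.

\begin{thm}\label{ThmDiscrete}
Let $k\geq2$ and let $\pi$ be a profile. The following are equivalent.
\begin{enumerate}
\item There exist a log-concave distribution $p$ on $\Z$ and a distribution $q$ on $\Z$ with at most $k$ modes such that the profile of $p*q$ is proportional to $\pi$.
\item The profile $\pi$ is $k$-light.
\end{enumerate}
When these conditions hold, one can take $p$ uniform and symmetric about $0$, and $q$ finitely supported with exactly $k$ modes, in such a way that each mode of $p*q$ is a single point. If $\pi$ is a palindrome, $q$ can also be taken symmetric about $0$.
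\end{thm}

A block that contains a heavy block is heavy. For $k=2$ and $n\geq2$, the criterion therefore reduces to the single inequality
$$a_2+\cdots+a_{n-1}<b_1+\cdots+b_{n-1}.$$
As another example, take $n\geq 2$ modes of height $1$, separated by valleys of height $1-d>0$. A block of $r$ indices is then heavy when $(r+1)d\geq1$. Hence this profile occurs, with or without symmetry, if and only if
$$d<\Big\lceil\frac{n-1}{k-1}\Big\rceil^{-1}.$$
The discrete examples of \cite{Arn21} are of this form, with $k=2$ and $d$ of order $n^{-2}$; the sharp threshold is $1/(n-1)$.

The continuous version applies to arbitrary smooth functions, which may have infinitely many modes. Call a $C^1$ function $h:\R\to(0,\infty)$ \textit{admissible} if it tends to $0$ at $\pm\infty$ and its set of critical points is bounded, and let $\alpha\leq\beta$ be its smallest and largest critical points. An interval $[x,y]$ is \textit{heavy} if
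$$\int_x^y|h'|\geq h(x)+h(y).$$
We say that $h$ is \textit{$k$-light} if it is admissible and $[\alpha,\beta]$ does not contain $k-1$ heavy intervals with pairwise disjoint interiors.

\begin{thm}\label{ThmContinuous}
Let $k\geq2$ and let $h:\R\to\R$ be smooth. The following are equivalent.
\begin{enumerate}
\item There exist an everywhere positive log-concave density $f$, a continuous and at most $k$-modal density $g$, and an increasing diffeomorphism $\phi$ of $\R$ such that $f*g=h\circ\phi$.
\item The function $h$ is $k$-light.
\end{enumerate}
When these conditions hold, one can take $f$ smooth and symmetric about $0$, and $g$ smooth and positive, with exactly $k$ modes and only nondegenerate critical points. If $h$ is symmetric about $0$, one can also take $g$ symmetric about $0$ and $\phi$ odd.
\end{thm}

\begin{remark}
For $k=2$ and a symmetric admissible $h$, the criterion reads $\int_\R|h'|<4h(\beta)$; see \eqref{EqJordan} below.
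\end{remark}

The change of variable in Theorem \ref{ThmContinuous} gives no control over the positions of the modes. If we do not prescribe the depths of the valleys, we can prescribe these positions, and the log-concave factor can be fixed once and for all.

\begin{thm}\label{ThmPositions}
There exists a smooth, positive, log-concave density $f$, symmetric about $0$, with the following property. For every nonempty compact set $K\subset(-1,1)$, there is a smooth positive bimodal density $g$ such that the set of modes of $f*g$ is exactly $K$, and all these modes are global maxima. If $K=-K$, then $g$ can be taken symmetric about $0$.
\end{thm}

With symmetric factors and a single $f$, one thus obtains exactly $n$ modes for every $n$, infinitely many isolated modes, or a Cantor set of modes.

Heavy intervals are, except that we allow equality, the \textit{forced-max} intervals of Baryshnikov and Ghrist \cite{BG11} and Govc \cite{Gov17}, who use them to compute the least number of unimodal summands of a function on the line. Since log-concave convolution preserves unimodal decompositions (compare \cite[Section 5.1]{Hun18}), the necessity of our conditions follows their argument, apart from the cases of equality. Our main contribution is the converse: this obstruction is the only one, although the summands must now come from a single kernel and a single $k$-modal distribution. As in \cite{Arn21}, our constructions start from a uniform kernel. To make it smooth without changing the convolution, we use the inversion operators of Hirschman and Widder \cite{HW49}, with parameters adapted to the function as in the factorization argument of Dixmier and Malliavin \cite{DM78}.

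Section \ref{SecDefinitions} fixes the terminology. Section \ref{SecDiscrete} contains the proof of Theorem \ref{ThmDiscrete}, and Section \ref{SecContinuous} those of Theorems \ref{ThmContinuous} and \ref{ThmPositions}.

\section{Definitions}\label{SecDefinitions}

We identify a distribution with its mass function on $\Z$ or its density on $\R$. \textit{Smooth} means $C^\infty$, diffeomorphisms are smooth, and \textit{symmetric} means symmetric about $0$. On $\Z$ we write $Dv(m)=v(m)-v(m-1)$. On $\R$ we write $u=1_{[-1/2,1/2]}$, so that $(u*v)'(t)=v(t+\hf)-v(t-\hf)$ for continuous $v$.

We count modes as in \cite{Arn21}. A \textit{mode} of a mass function is a finite interval of integers on which it is constant and strictly larger than at the two neighboring integers. A \textit{mode} of a continuous function on $\R$ is a point of local maximum, not necessarily strict.

A function is \textit{unimodal} on an interval if it is first nondecreasing and then nonincreasing there; either part may be empty. It is \textit{at most $k$-modal} if its domain can be partitioned into at most $k$ intervals on which it is unimodal. For a mass function, this is the same as having at most $k$ modes. A function on $\R$ is \textit{regular $k$-modal} if it is smooth, positive and integrable, and has exactly $2k-1$ critical points, all nondegenerate. It then has exactly $k$ modes.

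\begin{remark}\label{RemStability}
Suppose that a smooth function on a compact interval has only nondegenerate critical points, none of them at an endpoint. Then every function sufficiently close to it in the $C^2$ norm has the same number of critical points, all nondegenerate, and its derivative has the same signs at the endpoints.
\end{remark}

A mass function $p$ is \textit{log-concave} if its support is an interval, finite or not, and $p(m)^2\geq p(m-1)p(m+1)$ for all $m$. A density is \textit{log-concave} if its logarithm, with values in $[-\infty,\infty)$, is concave. Convolutions of log-concave densities are log-concave \cite[Proposition 3.5]{SW14}. In both settings, a log-concave function $p$ satisfies
\begin{equation}\label{EqTP}
p(x-y)\,p(x'-y')\geq p(x-y')\,p(x'-y)\qquad(x\leq x',\ y\leq y'),
\end{equation}
because the two arguments on the left lie between the two on the right and have the same sum.

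A mass function \textit{has profile} $(a_1,b_1,\ldots,a_n)$ if it has exactly $n$ modes, its value at the $i$-th mode is $a_i$, and its minimum between the $i$-th mode and the next is $b_i$. A continuous function tending to $0$ at $\pm\infty$ \textit{has this profile} if it takes the values $a_1,b_1,\ldots,a_n$ at $2n-1$ successive points and is strictly monotone on each of the $2n$ intervals that they delimit.

Let $V(v;x,y)$ denote the total variation of $v$ on $[x,y]$. Suppose that $v$ has the above profile, and that $x$ and $y$ lie at the bottom of its $i$-th and $j$-th valleys, with $i<j$. Then $V(v;x,y)=\sum_{l=i+1}^j(2a_l-b_{l-1}-b_l)$, so that
\begin{equation}\label{EqBlock}
V(v;x,y)\geq v(x)+v(y)\iff\{i+1,\ldots,j\}\text{ is heavy}.
\end{equation}

Finally, an admissible function can be written as $h=P_0-N_0$, where $P_0'=\max(h',0)$ and $N_0'=\max(-h',0)$. For $x\leq y$ we have
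\begin{equation}\label{EqJordan}
V(h;x,y)-h(x)-h(y)=2\big(N_0(y)-P_0(x)\big).
\end{equation}
In particular, an interval that contains a heavy interval is heavy. Note also that being $k$-light is preserved by composition with an increasing diffeomorphism of $\R$.

\section{Discrete case}\label{SecDiscrete}

We will obtain $q$ by sampling a smooth function. The two lemmas that provide this function are used again in Section \ref{SecContinuous}. From now on, $k\geq2$ is fixed and $L=\frac{k-1}{2}$.

\begin{lemma}\label{LemProfile}
Let $\pi=(a_1,b_1,\ldots,a_n)$ be a $k$-light profile, and let $h$ be a smooth function with profile $\pi$ and exactly $2n-1$ critical points. Then $h$ is $k$-light.
\end{lemma}

\begin{proof}
The function $h$ is admissible, and for $n=1$ there is nothing more to prove. Otherwise, let $\alpha=\xi_1<\zeta_1<\cdots<\zeta_{n-1}<\xi_n=\beta$ be the critical points. For $x\in[\alpha,\beta]$, let $i(x)$ be the least $i$ with $x\in[\xi_i,\xi_{i+1}]$. On $[\xi_i,\xi_{i+1}]$, the point $\zeta_i$ minimizes $P_0$ and maximizes $N_0$. If $[x,y]\subset[\alpha,\beta]$ is heavy, \eqref{EqJordan} therefore gives
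$$N_0(\zeta_{i(y)})\geq N_0(y)\geq P_0(x)\geq P_0(\zeta_{i(x)})>N_0(\zeta_{i(x)}).$$
Hence $i(x)<i(y)$, and the block $\{i(x)+1,\ldots,i(y)\}$ is heavy by \eqref{EqJordan} and \eqref{EqBlock}. As $i(\cdot)$ is nondecreasing, intervals with disjoint interiors give disjoint blocks.
\end{proof}

The next lemma writes a $k$-light function as a moving average whose critical points span less than $k-1$ window lengths. The map $T$ in its proof is a smooth version of one step of the sweeping algorithm of \cite{BG11}, in the form given in \cite[Theorem 3.4]{Gov17}.

\begin{lemma}\label{LemWindow}
Let $h$ be smooth and $k$-light. There exist an increasing diffeomorphism $\phi$ of $\R$ and a smooth function $G$ with $G'>0$ such that $w=h\circ\phi$ satisfies
$$w(t)=G(t+\hf)-G(t-\hf)\qquad(t\in\R)$$
and has all its critical points in $(-L,L)$.

If $h$ is symmetric, $\phi$ and $G$ can be taken odd. If in addition $h$ has finitely many critical points, we can also require that $w$ have no critical point in $\hf+\Z$.
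\end{lemma}

\begin{proof}
For $\varepsilon>0$, set
$$W(x)=\int_0^x\sqrt{h'^2+\varepsilon^2},\qquad P=\frac{W+h}{2},\qquad N=\frac{W-h}{2}.$$
Since $W'>|h'|$, $W'\geq\varepsilon$ and $h$ is bounded, $P$ and $N$ are increasing diffeomorphisms of $\R$. So is $T=N^{-1}\circ P$. We have $T(x)>x$ because $P>N$, and
\begin{equation}\label{EqT}
y=T(x)\iff W(y)-W(x)=h(x)+h(y).
\end{equation}

We claim that $T^{k-1}(\alpha)>\beta$ for all small $\varepsilon$. Otherwise, along some sequence $\varepsilon\to0$, the points $\alpha,T(\alpha),\ldots,T^{k-1}(\alpha)$ stay in $[\alpha,\beta]$ and converge to limits $x_0\leq\cdots\leq x_{k-1}$. Passing to the limit in \eqref{EqT} gives $V(h;x_i,x_{i+1})=h(x_i)+h(x_{i+1})$ for $0\leq i\leq k-2$. This contradicts the assumption on $h$. We fix a small $\varepsilon$.

Next we conjugate $T$ to a translation. Choose a smooth, compactly supported $\omega\geq0$ of integral $1$ that is positive on $[0,T(0)]$, and let $\psi$ be a primitive of
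$$\sum_{j\in\Z}(\omega\circ T^j)\,(T^j)'.$$
As $T$ has no fixed point, $T^j(x)\to\pm\infty$ when $j\to\pm\infty$. The sum is thus locally finite, and it is positive because every orbit meets $[0,T(0)]$. Moreover,
$$\psi(T(x))-\psi(x)=\sum_{j\in\Z}\int_{T^j(x)}^{T^{j+1}(x)}\omega=1.$$
So $\psi$ is an increasing diffeomorphism of $\R$, and $\psi(\beta)-\psi(\alpha)<k-1$. We choose the primitive for which $\psi(\alpha)=-\psi(\beta)$; then $\psi([\alpha,\beta])\subset(-L,L)$.

Let $\phi=\psi^{-1}$ and $G(t)=N(\phi(t+\hf))$. From $\phi(t+1)=T(\phi(t))$ we get
$$G(t+\hf)-G(t-\hf)=P(\phi(t))-N(\phi(t))=h(\phi(t)),$$
which proves the first assertion.

Suppose that $h$ is symmetric. Then $\alpha=-\beta$, $W$ is odd and $N(-x)=-P(x)$, and \eqref{EqT} shows that $-T(x)=T^{-1}(-x)$. The odd function $\hf(\psi(x)-\psi(-x))$ therefore has all the properties of $\psi$ used above, and we take it in place of $\psi$. Then $\phi$ is odd, and
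$$G(-t)=-P(\phi(t-\hf))=-N(\phi(t+\hf))=-G(t).$$

For the last assertion, we vary $\varepsilon$. The point $z=\phi(\hf)>0$ is the zero of $N$, since $G(0)=0$. For $x<y$, the difference $W(y)-W(x)$ is strictly increasing in $\varepsilon$. Consequently, so are $N(y)$ for $y>0$ and $N(y)-P(x)$ for $y>x$. It follows that $z$, and $T(x)$ for each fixed $x$, are strictly decreasing in $\varepsilon$. The same then holds for $\phi(j+\hf)=T^j(z)$, for every integer $j\geq0$. Hence only countably many values of $\varepsilon$ make one of these points a critical point of $h$. We avoid these values; negative half-integers are then excluded by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmDiscrete}]
\textit{Sufficiency.} Let $\pi$ be $k$-light. Choose a smooth $h$ with profile $\pi$ and exactly $2n-1$ critical points, symmetric if $\pi$ is a palindrome. Lemmas \ref{LemProfile} and \ref{LemWindow} provide $w$ and $G$. We first sample $G$ to get a sequence whose window sums have the right profile. We then subdivide this sequence to make it $k$-modal.

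Choose a union $X$ of $M=2\ell+1\geq3$ cosets of $\Z$ in $\R$ that contains all the critical points of $w$. In the symmetric case, take the cosets of the critical points and of $\pm\frac14$. Their number is indeed odd, because $X=-X$, $0\in X$ and $\hf\notin X$. Enumerate $X$ increasingly as $(t_m)_{m\in\Z}$, with $t_0=0$ in the symmetric case. Then $t_{m+M}=t_m+1$. Put
$$A=\lfloor kM/2\rfloor,\qquad\mu=A-\ell,$$
so that $2\mu\geq(k-1)M$. The indices of two critical points differ by less than $(k-1)M$. After shifting the enumeration, we may thus assume that they all lie in $[-\mu,\mu]$. In the symmetric case, no shift is needed.

Define
$$s(m)=G(t_{m+\ell+1}-\hf)-G(t_{m+\ell}-\hf)>0\qquad(|m|\leq A),$$
and $s(m)=0$ for $|m|>A$. In the symmetric case, $s$ is symmetric, because $G$ is odd and $t_{M-m}-\hf=-(t_m-\hf)$. The window sums $S(m)=\sum_{|i|\leq\ell}s(m+i)$ telescope to
$$S(m)=G(t_m+\hf)-G(t_m-\hf)=w(t_m)\qquad(|m|\leq\mu).$$
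For $m\leq-\mu$ we have $DS(m)=s(m+\ell)$, so $S$ increases strictly from $0$ to $S(-\mu)$. Likewise, it decreases strictly from $S(\mu)$ to $0$. Since all the critical points of $w$ have been sampled, $S$ has profile $\pi$, and no two consecutive positive values of $S$ are equal.

Let $d(m)\in\{0,\ldots,\ell\}$ be the integer part of the distance from $m$ to the set $M(L+\Z)$. The function $d$ is symmetric and $M$-periodic. Fix an odd integer $R$ larger than all ratios of positive values of $s$, and put $r(m)=R^{d(m)}$. Form a new sequence $\tilde q$ by replacing each term $s(m)$ with a run of $r(m)$ terms equal to $s(m)/r(m)$. We center the run that replaces $s(0)$ at $0$, so $\tilde q$ is symmetric whenever $s$ is.

The integer $M'=r(1)+\cdots+r(M)$ is odd. A window of length $M'$ that starts at the beginning of the run $m-\ell$ covers exactly the runs $m-\ell,\ldots,m+\ell$, so its sum is $S(m)$. Since $r(m+\ell+1)=r(m-\ell)$, each of the next $r(m-\ell)$ unit shifts of the window changes the sum by the same amount, namely $(S(m+1)-S(m))/r(m-\ell)$. The window sums of $\tilde q$ thus interpolate linearly between the values of $S$. They have profile $\pi$, and their modes are single points.

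It remains to count the modes of $\tilde q$. By the choice of $R$, for $m,m'\in[-A,A]$,
$$d(m)<d(m')\implies s(m)/r(m)>s(m')/r(m').$$
As $m$ runs from $-A$ to $A$, the value $d(m)$ goes from $\ell$ down to $0$ and back to $\ell$ exactly $k$ times. It changes at every step, except that it takes the value $0$ twice in a row when $k$ is even, and the value $\ell$ twice in a row between two excursions when $k$ is odd. These pairs lie at a turning point, so the order of the two corresponding values of $s$ does not affect the count. Hence $\tilde q$ has exactly $k$ modes. We take $q$ proportional to $\tilde q$, and $p$ uniform on the symmetric interval of $M'$ integers.

\medskip
\textit{Necessity.} Let $p$ and $q$ be as in (1). We may assume that $v=p*q$ has profile $\pi$. Write $q$ as a sum of at most $k$ nonzero unimodal sequences $q_j\geq0$ with disjoint supports, and put $U_j=p*q_j$. The convolution of a log-concave mass function and a unimodal mass function is unimodal \cite{KG71}, so each $U_j$ is unimodal. Let $m_j$ be the last point at which $U_j$ is maximal. We first prove that
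\begin{equation}\label{EqFlat}
U_j(m-1)=U_j(m)>0\ \text{ and }\ U_l(m)>0\text{ for some }l\neq j\implies m\leq m_j.
\end{equation}

Let $J$ be the interval $m-\supp p$. If $Dq_j$ vanished on $J$, then $q_j$ would be a positive constant on $J$. This would force $q_l=0$ on $J$, and so $U_l(m)=0$. The sum
$$0=DU_j(m)=\sum_{y\in J}p(m-y)Dq_j(y)$$
thus contains terms of both signs. Let $c$ maximize $q_j$, so that $Dq_j\geq0$ on $(-\infty,c]$ and $Dq_j\leq0$ on $(c,\infty)$. The interval $J$ meets both half-lines, so $p(m-c)>0$. For $m'\leq m$,
$$p(m-c)DU_j(m')=\sum_{y\in\Z}\big[p(m-c)p(m'-y)-p(m'-c)p(m-y)\big]Dq_j(y),$$
and every term is nonnegative by \eqref{EqTP}. Since $DU_j(m_j+1)<0$, we obtain \eqref{EqFlat}.

Consider now a heavy block. Let $x$ be the last point at the bottom of the valley that precedes it, and $y$ the first point at the bottom of the valley that follows it. We claim that $(x,y)$ contains some $m_j$. If not, every $U_j$ is monotone on $[x,y]$, and
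$$V(v;x,y)\leq\sum_jV(U_j;x,y)=\sum_j|U_j(y)-U_j(x)|\leq v(x)+v(y).$$
By \eqref{EqBlock}, both inequalities are equalities. So no two of the $U_j$ move in opposite directions at the same step in $[x,y]$, and each $U_j$ vanishes at $x$ or at $y$. As $v(x+1)>v(x)$, some $U_l$ increases strictly from $x$ to $x+1$, and none decreases. As $v(x)>0$, some $U_j$ is positive at $x$. It vanishes at $y$, so it is nonincreasing on $[x,y]$ and $m_j<y$. Therefore $j\neq l$ and $U_j(x+1)=U_j(x)$. Now \eqref{EqFlat} gives $m_j>x$, a contradiction.

Suppose that $\pi$ has $k-1$ disjoint heavy blocks. The corresponding intervals $(x,y)$ are disjoint, and each contains some $m_j$. Since $v$ has a strictly decreasing step before the first of these intervals, some $m_j$ lies to the left of them all. Since $v$ has a strictly increasing step after the last one, some $m_j$ lies to the right of them all. This gives $k+1$ distinct points $m_j$, which is impossible.
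\end{proof}

\section{Continuous case}\label{SecContinuous}

We begin with the necessary condition.

\begin{lemma}\label{LemNecessary}
Let $f$ be a positive log-concave density, and let $g$ be a continuous, at most $k$-modal density. Then $f*g$ is $k$-light.
\end{lemma}

\begin{proof}
Restricting $g$ to suitable intervals, write it as a sum of at most $k$ bounded unimodal functions $g_j\geq0$ of positive integral. The distributional derivative of $g_j$ is a finite signed measure $\nu_j$, which is nonnegative on $(-\infty,c_j)$ and nonpositive on $(c_j,\infty)$ for some $c_j\in\R$. The density $f$ is continuous and tends to $0$ at $\pm\infty$. So $U_j=f*g_j$ is positive, tends to $0$ at $\pm\infty$, and is $C^1$, with
$$\frac{U_j'(x)}{f(x-c_j)}=\int_\R\frac{f(x-y)}{f(x-c_j)}\,d\nu_j(y).$$
By \eqref{EqTP}, the right-hand side is nonincreasing in $x$. As $U_j'$ takes both signs, it vanishes on a compact interval $I_j$, possibly a point, and is positive to the left of $I_j$ and negative to the right. In particular, $h=f*g=\sum_jU_j$ is admissible.

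If all the $U_j$ are monotone on $[x,y]$, their positivity gives
$$V(h;x,y)\leq\sum_j|U_j(y)-U_j(x)|<h(x)+h(y).$$
Hence every heavy interval contains some $I_j$ in its interior. Suppose that $[\alpha,\beta]$ contains $k-1\geq1$ heavy intervals with disjoint interiors. Then $U_j'(\alpha)>0>U_j'(\beta)$ for $k-1$ distinct indices $j$. Since $h'(\alpha)=h'(\beta)=0$, there must be one remaining index $l$, and it satisfies $U_l'(\alpha)<0<U_l'(\beta)$. This contradicts the sign pattern of $U_l'$.
\end{proof}

For the converse, we first work with the uniform kernel $u$. The subdivision of Section \ref{SecDiscrete} is replaced by a change of variable that commutes with integer translations.

\begin{lemma}\label{LemUniform}
Let $h$ be smooth and $k$-light. There exist an increasing diffeomorphism $\chi$ of $\R$ and a regular $k$-modal function $g_0$, proportional to $e^{-|x|}$ near each of $\pm\infty$, such that $u*g_0=h\circ\chi$ and all the critical points of this function lie in $(-L,L)$. If $h$ is symmetric, one can take $g_0$ symmetric and $\chi$ odd.
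\end{lemma}

\begin{proof}
Take $\phi$, $w$ and $G$ from Lemma \ref{LemWindow}. Choose $B\in(L,L+\hf)$ such that all the critical points of $w$ lie in $(-B+\hf,B-\hf)$.

The function $\kappa(s)=\cos(2\pi(s-L))$ is symmetric and $1$-periodic. It has exactly $2k-1$ critical points in $[-B,B]$, all nondegenerate, and $\kappa'(-B)>0>\kappa'(B)$. By Remark \ref{RemStability}, we can fix $\lambda>0$ so large that $\kappa+\lambda^{-1}\log G'$ has these last properties too. Then so does $G'e^{\lambda\kappa}$. Define a diffeomorphism $\theta$ of $\R$ by
$$\theta^{-1}(s)=\frac1Z\int_0^se^{-\lambda\kappa},\qquad Z=\int_0^1e^{-\lambda\kappa}.$$
It is odd and satisfies $\theta(t+1)=\theta(t)+1$, so it fixes $\hf\Z$ pointwise. Thus $b=\theta^{-1}(B)$ lies in $(L,L+\hf)$; in particular, $b>\hf$. The positive function
$$\gamma=(G\circ\theta)'=Z\,(G'e^{\lambda\kappa})\circ\theta$$
has exactly $2k-1$ critical points in $[-b,b]$, all nondegenerate, and $\gamma'(-b)>0>\gamma'(b)$. Moreover,
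$$w_1:=u*\gamma=w\circ\theta_1,\qquad\text{where }\ \theta_1(t)=\theta(t-\hf)+\hf=\theta(t+\hf)-\hf.$$
The diffeomorphism $\theta_1$ is odd and sends $b-\hf$ to $B-\hf$. Hence $w_1'>0$ on $(-\infty,-b+\hf]$ and $w_1'<0$ on $[b-\hf,\infty)$. The first of these inequalities says that
\begin{equation}\label{EqTail}
\gamma(y)>\gamma(y-1)\qquad(y\leq-b+1).
\end{equation}

We let $g_0=\gamma$ on $[-b,b]$ and replace the tails. Using a partition of unity, choose a smooth function $\nu>0$ on $(-\infty,-b]$ that equals $(\log\gamma)'$ near $-b$, is at least $(\log\gamma)'$ on $[-b-1,-b]$, and equals $1$ near $-\infty$. Set
$$g_0(y)=\gamma(-b)\exp\Big(-\int_y^{-b}\nu\Big)\qquad(y\leq-b).$$
Then $g_0'>0$ on $(-\infty,-b]$, and $g_0\leq\gamma$ on $[-b-1,-b]$. We treat $[b,\infty)$ in the mirror-image way, making symmetric choices if $h$ is symmetric. The function $g_0$ is regular $k$-modal and has the required tails.

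Let $w_2=u*g_0$. It equals $w_1$ on $[-b+\hf,b-\hf]$. We have $g_0(y)>g_0(y-1)$ for $y\leq-b$ by monotonicity. For $-b\leq y\leq-b+1$, inequality \eqref{EqTail} gives
$$g_0(y)=\gamma(y)>\gamma(y-1)\geq g_0(y-1).$$
So $w_2'>0$ on $(-\infty,-b+\hf]$, and in the same way $w_2'<0$ on $[b-\hf,\infty)$. In particular, the critical points of $w_2$ lie in $(-L,L)$.

Since $w_1$ and $w_2$ tend to $0$ at $\pm\infty$, they map each of these two half-lines diffeomorphically onto the same interval. Define $\sigma$ as $w_1^{-1}\circ w_2$ on each half-line, using the corresponding branch of $w_1^{-1}$, and as the identity in between. The formula $w_1^{-1}\circ w_2$ is valid on both sides of each junction point, because $w_1'\neq0$ there. So $\sigma$ is an increasing diffeomorphism of $\R$, odd in the symmetric case, and $w_2=w_1\circ\sigma$. We take $\chi=\phi\circ\theta_1\circ\sigma$.
\end{proof}

Approximating $u$ by smooth densities would change the critical values, and could create or destroy modes near degenerate critical points. Instead, we split off a smooth log-concave factor from $g_0$ and transfer it to $u$.

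\begin{lemma}\label{LemFactor}
Let $g_0$ be regular $k$-modal and proportional to $e^{-|x|}$ near each of $\pm\infty$. There exists a smooth, positive, symmetric, log-concave density $\rho$ with the following properties.
\begin{enumerate}
\item We have $g_0=\rho*g$ for a regular $k$-modal function $g$, which is symmetric if $g_0$ is.
\item Let $F$ be smooth and compactly supported, with $\|F^{(m)}\|_\infty\leq C^{m+1}(m!)^2$ for some $C$ and all $m\geq0$. Then $F=\rho*\tilde F$ for a smooth $\tilde F$ with $\supp\tilde F\subset\supp F$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\tau>0$, let $\Lambda_\tau(x)=e^{-|x|/\tau}/(2\tau)$. Two integrations by parts show that
\begin{equation}\label{EqLaplace}
\Lambda_\tau*(v-\tau^2v'')=v
\end{equation}
whenever $v$ is smooth and bounded together with all its derivatives. Given $\eta>0$, define inductively $g_j=g_{j-1}-\tau_j^2g_{j-1}''$, where $0<\tau_j\leq2^{-j}$ is so small that
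$$\|g_j-g_{j-1}\|_{C^{j+2}(\R)}\leq2^{-j}\eta.$$
The $g_j$ converge, uniformly with all their derivatives, to a smooth function $g$ with $\|g-g_0\|_{C^2(\R)}\leq\eta$. It is symmetric if $g_0$ is. On the two half-lines where $g_0$ is exponential, $g$ equals $g_0$ times the positive constant $\prod_j(1-\tau_j^2)$. Applying Remark \ref{RemStability} on the remaining compact interval, we see that $g$ is regular $k$-modal if $\eta$ is small. We fix such an $\eta$.

The density $\rho_j=\Lambda_{\tau_1}*\cdots*\Lambda_{\tau_j}$ is symmetric and log-concave, and its Fourier transform is $\prod_{i\leq j}(1+\tau_i^2\xi^2)^{-1}$. By dominated convergence, these transforms converge in $L^1$ to the infinite product, which decays faster than any power of $\xi$. This product is the characteristic function of $\sum_i\tau_iY_i$, where the $Y_i$ are independent with density $\Lambda_1$. The sum therefore has a smooth density $\rho$, and $\rho_j\to\rho$ uniformly, hence also in $L^1$ by Scheff\'e's lemma. The limit $\rho$ is symmetric and log-concave. It is positive, being the convolution of $\Lambda_{\tau_1}$ with a probability measure. By \eqref{EqLaplace} we have $\rho_j*g_j=g_0$, and (1) follows by letting $j\to\infty$.

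For (2), expand
$$F_j:=\prod_{i\leq j}\Big(1-\tau_i^2\frac{d^2}{dx^2}\Big)F=\sum_{m\geq0}(-1)^me_{m,j}F^{(2m)}.$$
The coefficients $e_{m,j}\geq0$ are nondecreasing in $j$, and
$$e_{m,j}\leq\prod_{i=1}^m\sum_{l\geq i}4^{-l}\leq2^{-m^2}.$$
The series $\sum_m2^{-m^2}\|F^{(2m+r)}\|_\infty$ converges for every $r\geq0$. So the $F_j$ converge, uniformly with all their derivatives, to a smooth $\tilde F$ supported in $\supp F$. Since $\rho_j*F_j=F$, we get $\rho*\tilde F=F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmContinuous}]
That (1) implies (2) follows from Lemma \ref{LemNecessary}. Conversely, let $h$ be $k$-light. Take $g_0$ and $\chi$ from Lemma \ref{LemUniform}, and then $\rho$ and $g$ from Lemma \ref{LemFactor}. The density $f=u*\rho$ is smooth, positive, symmetric and log-concave, and
$$f*g=u*g_0=h\circ\chi.$$
To normalize, let $c=\int_\R g$. The functions $x\mapsto cf(cx)$ and $x\mapsto g(cx)$ are densities, and their convolution is $x\mapsto h(\chi(cx))$. They have all the stated properties.
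\end{proof}

\begin{remark}
It follows that a profile is that of a convolution $f*g$ as in Theorem \ref{ThmContinuous} if and only if it is $k$-light. Necessity comes from Lemma \ref{LemNecessary} and \eqref{EqBlock}. For sufficiency, apply Lemma \ref{LemProfile} and Theorem \ref{ThmContinuous} to a smooth function with this profile and only nondegenerate critical points. The convolution then has exactly $n$ modes, all nondegenerate. Both factors are smooth, and both can be taken symmetric if the profile is a palindrome.
\end{remark}

To prescribe the positions of the modes, we perturb a convolution that has a flat top.

\begin{proof}[Proof of Theorem \ref{ThmPositions}]
Let $k=2$, so that $L=\hf$. Choose a smooth symmetric admissible function whose set of critical points is $[-1,1]$. It is constant on this interval, and hence $2$-light. Lemmas \ref{LemUniform} and \ref{LemFactor} give a smooth, positive, symmetric, log-concave density $f_*=u*\rho$, a symmetric regular bimodal function $g_*$, and a number $0<\delta<\hf$ such that $w_*=f_**g_*$ satisfies
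$$w_*'>0\text{ on }(-\infty,-\delta),\qquad w_*'=0\text{ on }[-\delta,\delta],\qquad w_*'<0\text{ on }(\delta,\infty).$$
We will show that every nonempty compact $K\subset(-\delta,\delta)$ is obtained with $f_*$ and a regular bimodal $g$. The theorem then follows with $f(x)=\delta f_*(\delta x)$, after rescaling and normalizing $g$.

Let $E(x)=\exp(-1/(1-x^2))$ on $(-1,1)$, and $E=0$ elsewhere. It is a classical consequence of Cauchy's estimates that $E$ satisfies the derivative bounds of Lemma \ref{LemFactor}(2). For a bounded open interval $I$, let $E_I$ be the function obtained by transporting $E$ affinely to $I$ and normalizing its integral to $1$. Set
$$H_0(x)=\int_{-\infty}^x\big(E_{(-\delta,\min K)}-E_{(\max K,\delta)}\big),\qquad H=H_0-\sum_Ic_IE_I,$$
where $I$ runs over the bounded components of $\R\setminus K$. Lemma \ref{LemFactor}(2) applies to $H_0$ and to each $E_I$. There are at most countably many intervals $I$, so we can choose the constants $c_I>0$ so small that $\sum c_IE_I$ and $\sum c_I\tilde E_I$ converge absolutely in every $C^r$ norm. Then $H=\rho*\tilde H$, where $H$ and $\tilde H=\tilde H_0-\sum c_I\tilde E_I$ are smooth and supported in $[-\delta,\delta]$. If $K=-K$, we take $c_{-I}=c_I$. Then $H$ is symmetric, and we replace $\tilde H$ with its even part.

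The function $H$ equals $1$ on $K$ and is less than $1$ elsewhere. It is strictly increasing on $[-\delta,\min K]$ and strictly decreasing on $[\max K,\delta]$. On each interval $I$, it is strictly decreasing and then strictly increasing.

For $\eta>0$, define
$$g(x)=g_*(x)+\frac\eta2\Big(\tilde H'(x-\hf)-\tilde H'(x+\hf)\Big).$$
The perturbation is compactly supported, so $g$ is regular bimodal for small $\eta$ by Remark \ref{RemStability}. It is symmetric if $K=-K$. Since $f_**\tilde H'(x)=H(x+\hf)-H(x-\hf)$, we have
$$f_**g(x)=w_*(x)+\eta H(x)-\frac\eta2\big(H(x-1)+H(x+1)\big).$$
The last term is supported in $\{1-\delta\leq|x|\leq1+\delta\}$. This compact set is disjoint from $[-\delta,\delta]$, so $|w_*'|$ has a positive lower bound on it. For small $\eta$, the function $f_**g$ is therefore strictly increasing on $(-\infty,-\delta]$ and strictly decreasing on $[\delta,\infty)$. On $[-\delta,\delta]$, it equals $w_*(0)+\eta H$. Its local maxima are thus exactly the points of $K$, and they are all global.
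\end{proof}

\end{document}
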